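# The computational cost of outcome-free balancing for a matrix exposure, assuming hypergraphic planted clique

Claude

*Autonomous unpublished manuscript*

## Abstract

Balancing weights are meant to be chosen before the outcomes are seen. A $p\times q$ exposure and $J$ covariates give $K=pqJ$ cross-moments to balance, although a low-rank causal effect has only about $p+q$ parameters. We ask how far weighting can exploit the low rank. We assume a linear outcome model of fixed rank, a sub-Gaussian design with centered exposure, and stabilized weights bounded above and below. The effect is estimated by rank-constrained weighted least squares.

Let $p=q=J=d$. Once $n\gtrsim d$, some outcome-free weights attain the squared error $d/n$ of a randomized experiment. So do polynomial-time weights that use outcomes. Now let $n=d^\alpha$ with $1<\alpha<3$, and consider nonnegative weights that give no unit more than $1/d$ of the total. Under the hypergraphic planted clique conjecture, every polynomial-time outcome-free rule of this kind has worst-case squared error at least $d^{-o(1)}\min\{1,d^{3/2}/n\}$. A semidefinite form of weighted Euclidean balancing attains this exponent, and it attains $d/n$ once $n\gtrsim K$. The lower bound comes from a reduction that turns a rule for removing confounding into a test for detecting it.

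**Keywords**: causal inference, matrix treatment, weighting methods, overall imbalance, computational lower bound.

## 1 Introduction

An observational study can be designed without its outcomes, which protects it from a search for favorable conclusions (Rubin, 2008). Weighting methods are a main tool for doing so. They include entropy balancing (Hainmueller, 2012), its extension to general treatments (Ai et al., 2021), and approximate balancing of individual moments (Wang and Zubizarreta, 2020) or of a quadratic summary (Dai and Yan, 2022). In high dimensions, weights are often combined with an outcome regression (Athey et al., 2018).

Chen and Zhou (2023) introduced weighted Euclidean balancing for a matrix exposure, where the number $K$ of constraints is large. Their analysis of the weights uses fixed-dimensional estimating equations. They close by suggesting that, for large matrices, low-rank structure and a decomposition method could reduce what has to be balanced. We study the resulting question. If the causal effect has low rank, can outcome-free weights match a randomized experiment when $n$ is much smaller than $K$?

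Computation is central to the answer. Average-case reductions are an established source of statistical lower bounds (Berthet and Rigollet, 2013; Ma and Wu, 2015; Brennan et al., 2018). For tensors there is evidence that it is hard to recover a low-rank signal (Zhang and Xia, 2018), to detect a low-rank association (Diakonikolas et al., 2023), and to approximate norms (Tang et al., 2026). Worst-case hardness is also known for particular optimization problems in experimental design (Zhang, 2022) and in coarsened inverse weighting (Kalavasis et al., 2024).

These results do not show that balancing is hard, because a weighting rule need not find the confounding that it removes. Exact balancing, when feasible, cancels every cross-moment however weak the association is. A lower bound has to exclude such blind cancellation.

We make three contributions. First, we prove a reduction for Gaussian designs. If a rule changes a sufficiently strong confounding moment by a fixed fraction and retains enough effective sample size, then the rule can be used to detect that moment. When $n$ is polynomially smaller than $K$, the required strength is below the conjectured threshold for efficient tensor detection.

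Second, we maximize the weighted Euclidean imbalance over a set of weight matrices. One choice of the set gives the randomized-experiment rate, and another gives a semidefinite program. Neither needs a propensity score model.

Third, we combine these results when $p=q=J=d$ and $n=d^\alpha$. The table gives the best worst-case squared error of rank-constrained weighted least squares under Assumptions 1–4 below. It refers to nonnegative weights that give no unit more than $1/d$ of the total.

| Sample size | Outcome-free, unlimited time | Outcome-assisted, polynomial time | Outcome-free, polynomial time |
|---|---|---|---|
| $1<\alpha\le 3/2$ | $d/n$ | $d/n$ | $1$ |
| $3/2<\alpha<3$ | $d/n$ | $d/n$ | $d^{3/2}/n$ |
| $n\ge Cd^3$ | $d/n$ | $d/n$ | $d/n$ |

The first two entries of the last column hold up to factors $d^{o(1)}$, and their lower bounds assume the hypergraphic planted clique conjecture. To our knowledge, this is the first average-case computational separation between weighting with and without outcomes.

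Section 2 gives the setting, Section 3 the methods and the reduction, and Section 4 the theorems. Section 5 discusses their scope. The proofs are in the Appendix.

## 2 Preliminary

### 2.1 Notation and assumptions

We observe $n$ independent copies of $(T,X,Y)$, where $T\in\mathbb R^{p\times q}$ is the exposure and $Y\in\mathbb R$ is the outcome. The covariate vector $X\in\mathbb R^J$ may consist of basis functions and may include a constant. Put
$$r=pq,\qquad K=pqJ,\qquad D=p+q+J,\qquad t=\operatorname{vec}(T).$$
Entries are ordered so that $\operatorname{vec}(uv')=u\otimes v$, and $\operatorname{mat}$ is the inverse of $\operatorname{vec}$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Fix $L\ge2$ and an integer $R\ge1$.

**Assumption 1 (Ignorability and SUTVA).** The potential outcomes $Y(\cdot)$ are independent of $T$ given $X$. There is no interference, and $Y=Y(T)$.

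**Assumption 2 (Positivity).** The product of the marginal laws of $T$ and $X$ has a density $w^*\in[1/L,L]$ with respect to their joint law. Thus $w^*=f(T)/f(T\mid X)$ is the stabilized weight.

**Assumption 3 (Design).** $\mathbb ET=0$, $\mathbb Ett'\succeq I/L$ and $\mathbb EXX'\succeq I/L$. The projection of $t$ or of $X$ on any unit vector has sub-Gaussian norm at most $L$.

**Assumption 4 (Outcome).** For each exposure level $T_0$,
$$\mathbb E\{Y(T_0)\mid X\}=\langle B,T_0\rangle+\gamma'X,\qquad \operatorname{rank}(B)\le R,\quad\|\gamma\|\le1.$$
Given $(T,X)$, the error $e=Y-\langle B,T\rangle-\gamma'X$ is centered and has sub-Gaussian norm at most $L$.

Let $\mathcal P$ be the class of laws satisfying Assumptions 1–4. The entries of $T$ may be dependent. The target is $B$, which determines $\mathbb EY(T_0)-\mathbb EY(0)$.

### 2.2 Outcome-free rules and the hardness assumption

An *outcome-free rule* is a measurable, possibly randomized map from $(T_i,X_i)_{i\le n}$ to weights $w\in\mathbb R^n$. Its imbalance and effective sample size are
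$$M(w)=\frac1n\sum_{i=1}^nw_it_iX_i'\in\mathbb R^{r\times J},\qquad \operatorname{ESS}(w)=\frac{(\sum_iw_i)^2}{\sum_iw_i^2}.$$
Assumptions 2 and 3 give $\mathbb EM(w^*)=0$. A rule is *rotation invariant* if the law of its output is unchanged when every $t_i$ is replaced by $Ot_i$, for any orthogonal $O\in\mathbb R^{r\times r}$. Such a rule ignores the matrix structure.

Polynomial time refers to randomized algorithms with real arithmetic and Gaussian sampling.

**Assumption 5 (Hypergraphic planted clique).** Include each triple of $N$ vertices independently with probability $1/2$. Under the alternative, also include all triples inside a uniformly random vertex set of prescribed size $O(N^\theta)$, where $\theta<1/2$ is fixed. For every polynomial-time test, the sum of the two error probabilities has a positive limit inferior.

This is a weak form of Conjecture 1 of Luo and Zhang (2020). It is used only in Theorem 3(a).

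## 3 Methodology

### 3.1 Worst-case weighted Euclidean balancing

For a set $\mathcal C$ of positive semidefinite $r\times r$ matrices of trace one, define
$$\operatorname{WEIM}_{\mathcal C}(w)=\max_{\Omega\in\mathcal C}\operatorname{tr}\{M(w)'\Omega M(w)\}.$$
The choice $\mathcal C=\{I/r\}$ corresponds to the measure of Chen and Zhou (2023) with equal coefficients. We use two larger sets:
$$\mathcal C_{\rm sep}=\operatorname{conv}\{uu'\otimes vv':\|u\|=\|v\|=1\},$$
$$\mathcal C_{\rm ppt}=\{\Omega:\Omega\succeq0,\ \Omega^\Gamma\succeq0,\ \operatorname{tr}\Omega=1\}.$$
Here $\Omega^\Gamma_{(a,b),(c,h)}=\Omega_{(a,h),(c,b)}$ is the partial transpose. It fixes $uu'\otimes vv'$, so $\mathcal C_{\rm sep}\subseteq\mathcal C_{\rm ppt}$. This relaxation is due to Peres (1996). Consequently,
$$\operatorname{WEIM}_{\rm ppt}(w)\ge\operatorname{WEIM}_{\rm sep}(w)=\|M(w)\|_\vee^2,\qquad \|M\|_\vee:=\max_{\|u\|=\|v\|=\|z\|=1}(u\otimes v)'Mz. \tag{1}$$

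Let $\hat w^{\rm sep}$ and $\hat w^{\rm ppt}$ minimize the two measures over $[1/(2L),2L]^n$, to additive accuracy $1/n$. The first is an instance of minimax balancing (Ben-Michael et al., 2021). The second can be computed in polynomial time. Indeed, $I/r$ is strictly feasible in $\mathcal C_{\rm ppt}$, so duality and a Schur complement give the semidefinite program
$$\min_{w,\Xi,\delta}\ \delta\qquad\text{s.t.}\quad w\in[1/(2L),2L]^n,\quad\Xi\succeq0,\quad\begin{pmatrix}\delta I-\Xi^\Gamma&M(w)\\M(w)'&I\end{pmatrix}\succeq0.$$
Its analysis adapts the tensor certificates of Hopkins et al. (2015) and Barak and Moitra (2016). Choosing weights so that a moment certificate holds is also a theme in robust estimation (Hopkins and Li, 2018).

### 3.2 Causal effect estimation

We use the parametric estimator of Chen and Zhou (2023) for a low-rank linear effect:
$$\hat B(w)\in\operatorname*{argmin}_{\operatorname{rank}(H)\le R}\ \sum_{i=1}^nw_i(Y_i-\langle H,T_i\rangle)^2. \tag{2}$$

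For comparison, we define outcome-assisted weights $\hat w^{\rm out}$, which balance an estimated prognostic score (Hansen, 2008). On the first $n_1=\lfloor n/2\rfloor$ units, minimize
$$\frac1{n_1}\sum_{i\le n_1}(Y_i-\langle H,T_i\rangle-h'X_i)^2+2\tau\|H\|_* \tag{3}$$
over $(H,h)$, and call the second component $\hat\gamma$. Give these units weight zero. On the remaining units, choose weights in $[1/(2L),2L]$ that minimize $\|\operatorname{mat}\{M(w)\hat\gamma\}\|$. Both steps are semidefinite programs, solved to additive accuracy $1/n$.

Rescaling weights to have mean one does not change (2). After rescaling, all three sets of weights are at most $8L^2$.

### 3.3 From a weighting rule to a test

For $\Theta\in\mathbb R^{r\times J}$, let $P_\Theta$ be the law
$$X\sim N(0,I_J),\qquad t\mid X\sim N(\Theta X,I_r).$$
Its unweighted population imbalance is $\Theta$. Let $G$ denote an $r\times J$ matrix of independent standard normals. The following algorithm receives $W=\lambda S+G$ and uses a given rule to test $\lambda=0$. Its parameters are $n,s,\Lambda,\kappa$, and we put $k=\lceil\log n\rceil$.

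**Algorithm 1.** Detection by reweighting.

1. Append $2k-1$ independent copies of $G$ to $W$. Multiply this list by a $2k\times2k$ orthogonal matrix whose first column has all entries $(2k)^{-1/2}$. Divide the results by $3\sqrt n$ and group them into $k$ pairs $(A,\tilde A)$.
2. For each pair, perform $n^5K^2$ independent runs of the following.
   - Draw a standard Gaussian $\mathbf X\in\mathbb R^{n\times J}$ with rows $X_i'$. If $\|\mathbf X\|^2>9n$, set $V=0$ and end the run.
   - Draw an $n\times r$ matrix with independent columns of law $N(0,I_n-\mathbf X\mathbf X'/(9n))$. Call its rows $g_i'$, and set $t_i=AX_i+g_i$.
   - Apply the rule to $(t_i,X_i)_{i\le n}$. With $m_i=\operatorname{vec}(t_iX_i'-A)$, set
   $$V=\mathbf 1\{\operatorname{ESS}(w)\ge s\}\,\frac1{n^2}\sum_{i\ne j}w_iw_jm_im_j'.$$
3. For each pair, let $\hat V$ be the average over its runs, and compute
$$U=9n\operatorname{vec}(\tilde A)'\hat V\operatorname{vec}(\tilde A)-\operatorname{tr}\hat V.$$

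Reject if $|U|>b:=n^{\kappa/2}\Lambda^2(1+r/n)$ for some pair.

Step 2 generates many observational studies from one matrix $A$. A rule that removes confounding must move $M(w)$ away from $A$ in the direction $S$, so $\hat V$ has a positive component in that direction. On the other hand, no rule can make $\|\mathbb E(V\mid A)\|_F$ large. The independent copy $\tilde A$ then reveals the component.

## 4 Theoretical properties

The first theorem gives the upper bounds, for all dimensions.

**Theorem 1.** Fix $\eta\in(0,1)$. There are constants $C_0,C$, depending only on $(L,R,\eta)$, such that for every $P\in\mathcal P$ and $n\ge CD$, each of the following holds with probability at least $1-\eta$.

(i) $\|\hat B(\hat w^{\rm sep})-B\|_F^2\le CD/n$.

(ii) $\displaystyle\|\hat B(\hat w^{\rm ppt})-B\|_F^2\le C\min\Big\{1,\ \frac{\{(p+q)\sqrt J+J\}\log n}{n}\Big\}$.

(iii) If also $n\ge CK$, then $\|\hat B(\hat w^{\rm ppt})-B\|_F^2\le C(p+q)/n$.

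(iv) With $\tau=C_0\sqrt{D/n}$, $\|\hat B(\hat w^{\rm out})-B\|_F^2\le CD/n$.

No estimator improves on the minimax rate $(p+q)/n$, even when $T$ is randomized with standard normal entries (Candès and Plan, 2011). When $q=1$, the sets $\mathcal C_{\rm sep}$ and $\mathcal C_{\rm ppt}$ coincide. For a vector exposure, therefore, the rate in (i) is attained in polynomial time.

The second theorem is the reduction. It needs no conjecture, assumes no structure on $S$, and allows negative weights.

**Theorem 2.** Fix $\kappa,\eta\in(0,1)$. Let $J\le n$ and $s,\Lambda\ge1$. Run Algorithm 1 with an outcome-free rule satisfying $\sum_iw_i=n$ and $\sum_i|w_i|\le\Lambda n$. There is a sequence $\omega_n\to0$, depending only on $(\kappa,\eta)$, with the following properties.

(i) On input $G$, the algorithm rejects with probability at most $\omega_n$.

(ii) Let $\|S\|_F=1$ and $0<\rho\le1$, with
$$s\rho^2\ge n^\kappa,\qquad n\rho^4\ge n^\kappa\Lambda^2(1+r/n). \tag{4}$$
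Suppose that, for a sample of size $n$ from $P_{\rho S}$,
$$\mathbb P\big\{|\langle M(w),S\rangle-\rho|\ge\eta\rho,\ \operatorname{ESS}(w)\ge s\big\}\ge\eta. \tag{5}$$
Then, on input $\sqrt{18kn}\,\rho S+G$, the algorithm rejects with probability at least $1-\omega_n$.

For nonnegative weights we may take $\Lambda=1$. The second condition in (4) then asks for a signal $\lambda$ somewhat larger than $(n+r)^{1/4}$. For cubic tensors, efficient detection is believed to require $\lambda\ge K^{1/4-o(1)}$. There is room between these levels whenever $n$ is polynomially smaller than $K$. This gives the main result.

**Theorem 3.** Let $p=q=J=d$ and $n=\lceil d^\alpha\rceil$, where $1<\alpha<3$ is fixed. Consider an outcome-free rule with $\sum_iw_i=n$ and $0\le w_i\le n/d$. Suppose that either

(a) the rule runs in polynomial time and Assumption 5 holds, or

(b) the rule is rotation invariant, with no restriction on its running time.

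Then, for every $\varepsilon>0$,
$$\lim_{d\to\infty}\ \sup_{P\in\mathcal P}\ \mathbb P\Big\{\|\hat B(w)-B\|_F^2\ge d^{-\varepsilon}\min\Big(1,\frac{d^{3/2}}n\Big)\Big\}=1.$$
This holds for any choice of minimizer in (2). The error is taken to be infinite if no minimizer exists.

For large $d$, the rescaled weights of Theorem 1 satisfy the cap $n/d$. Theorems 1 and 3 therefore give the table in Section 1. The laws used for the lower bound have no causal effect and almost perfect overlap, with $w^*=1+o(1)$. Part (b) is unconditional. It covers Euclidean balancing of linear terms with equal coefficients, for any threshold, subject to the cap.

Theorems 1, 2 and 3 are proved in Appendices A.1, A.2 and A.3.

## 5 Conclusion and discussion

In the setting of Theorem 3(a), low rank helps outcome-free weighting only in part. The semidefinite method is consistent once $n\gg\sqrt K\log K$, far below the number of constraints, and its error exponent is optimal among polynomial-time rules. The precision of a randomized experiment, however, is out of reach for every fixed $\alpha<3$. The loss is computational, since outcome-free weights with that precision exist once $n\gtrsim d$.

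The lower bound concerns estimator (2), in which the covariates act only through the weights. It does not apply when the final regression also adjusts for $X$. The bounds are matched for $p=q=J$ and fixed rank, up to factors $d^{o(1)}$. We have not determined the sharp rates for unequal dimensions, growing rank, negative weights or nonlinear effects.

## References

Ai, C., Linton, O., Motegi, K., and Zhang, Z. (2021). A unified framework for efficient estimation of general treatment models. *Quantitative Economics*, 12.

Athey, S., Imbens, G. W., and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *J. R. Stat. Soc. B*, 80.

Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.

Ben-Michael, E., Feller, A., Hirshberg, D. A., and Zubizarreta, J. R. (2021). The balancing act in causal inference. arXiv:2110.14831.

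Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

Brennan, M., Bresler, G., and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

Candès, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 57.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8.

Chen, J. and Zhou, Y. (2023). Weighted Euclidean balancing for a matrix exposure in estimating causal effect. arXiv:2303.06812.

Dai, Y. and Yan, Y. (2022). Mahalanobis balancing: a multivariate perspective on approximate covariate balancing. arXiv:2204.13439.

Diakonikolas, I., Kane, D. M., Luo, Y., and Zhang, A. R. (2023). Statistical and computational limits for tensor-on-tensor association detection. *COLT*.

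Hainmueller, J. (2012). Entropy balancing for causal effects. *Political Analysis*, 20.

Hansen, B. B. (2008). The prognostic analogue of the propensity score. *Biometrika*, 95.

Hopkins, S. B. and Li, J. (2018). Mixture models, robustness, and sum of squares proofs. *STOC*.

Hopkins, S. B., Shi, J., and Steurer, D. (2015). Tensor principal component analysis via sum-of-squares proofs. *COLT*.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kalavasis, A., Mehrotra, A., and Zampetakis, M. (2024). Smaller confidence intervals from IPW estimators via data-dependent coarsening. arXiv:2410.01658.

Luo, Y. and Zhang, A. R. (2020). Open problem: average-case hardness of hypergraphic planted clique detection. *COLT*. arXiv:2009.05870.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.*, 43.

Negahban, S. and Wainwright, M. J. (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *Ann. Statist.*, 39.

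Peres, A. (1996). Separability criterion for density matrices. *Phys. Rev. Lett.*, 77.

Rubin, D. B. (2008). For objective causal inference, design trumps analysis. *Ann. Appl. Stat.*, 2.

Tang, R., Han, Y., and Zhang, A. R. (2026). From reverse detection–estimation gaps to computational lower bounds for norm approximation. arXiv:2604.00966.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, Y. and Zubizarreta, J. R. (2020). Minimal dispersion approximately balancing weights: asymptotic properties and practical considerations. *Biometrika*, 107.

Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. *IEEE Trans. Inf. Theory*, 64.

Zhang, P. (2022). Hardness results for minimizing the covariance of randomly signed sum of vectors. arXiv:2211.14658.

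## Appendix

Constants $c,C$ may change from line to line. We use five standard facts.

**(F1)** The unit sphere of $\mathbb R^a$ has a $1/4$-net of size at most $9^a$. The largest absolute value of a bilinear or trilinear form on unit vectors is at most four times its largest absolute value on such nets.

**(F2)** Let $\mathbf Z$ have independent isotropic rows of sub-Gaussian norm at most $L_1$, and let $g$ be a standard Gaussian vector. For any bounded set $\mathcal T$,
$$\mathbb E\sup_{x\in\mathcal T}\big|\|\mathbf Zx\|-\sqrt n\|x\|\big|\le CL_1^2\,\mathbb E\sup_{x\in\mathcal T}|g'x|,$$
where $n$ is the number of rows (Vershynin, 2018, Theorem 9.1.1).

**(F3)** Independent centered $r\times r$ matrices $\Phi_i$ satisfy
$$\mathbb E\Big\|\sum_i\Phi_i\Big\|\le C\sqrt{\log(2r)}\Big(\sum_i\mathbb E\|\Phi_i\|^2\Big)^{1/2}.$$
This follows by symmetrization from Tropp (2015, Theorem 4.1.1).

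**(F4)** A polynomial $f$ of degree at most $j$ in Gaussian variables satisfies $\|f\|_{L^k}\le k^{j/2}\|f\|_{L^2}$ for $k\ge2$ (Janson, 1997, Theorem 5.10).

**(F5)** For such a polynomial $f\ne0$ with $j\in\{1,2\}$, we have $\mathbb P(|f|\le x)\le C(x/\|f\|_{L^2})^{1/j}$ (Carbery and Wright, 2001).

### A.1. Proof of Theorem 1

We use finitely many events. The probability of each can be made as close to one as required by enlarging the constants. Write $\mathbb E_\otimes$ for expectation under the product of the marginal laws. Assumption 2 gives $\mathbb Ef\ge L^{-1}\mathbb E_\otimes f$ for $f\ge0$.

**Preliminary bounds.** For unit vectors $u,v,z$, the variable $w^*(u'Tv)(z'X)$ is centered and sub-exponential with bounded norm. Bernstein's inequality and (F1) give
$$\|M(w^*)\|_\vee\le C\sqrt{D/n}. \tag{6}$$

Let $\Sigma$ be the second moment matrix of the stacked vector $(t,X)$. The cross block vanishes under $\mathbb E_\otimes$, so $L^{-2}I\preceq\Sigma\preceq CI$. Consider the cone
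$$\mathcal K=\{(H,h):\|H\|_*\le6\sqrt R(\|H\|_F+\|h\|)\}.$$
A $N(0,\Sigma)$ vector has a matrix block of expected operator norm at most $C\sqrt{p+q}$, by (F1). Its vector block has expected norm at most $C\sqrt J$. Hence the expected maximum of its absolute inner product with unit elements of $\mathcal K$ is at most $C\sqrt D$. Apply (F2) after whitening. For $n\ge CD$, uniformly on $\mathcal K$,
$$c(\|H\|_F^2+\|h\|^2)\le\frac1n\sum_i(\langle H,T_i\rangle+h'X_i)^2\le C(\|H\|_F^2+\|h\|^2). \tag{7}$$

Let $w\in[1/(2L),2L]^n$ be outcome-free. Cauchy–Schwarz and (7) give
$$\|M(w)\|_\vee\le C. \tag{8}$$
Conditionally on the design and the weights, sub-Gaussian tails, (7) and (F1) give
$$\Big\|\frac1n\sum_iw_ie_iT_i\Big\|\le C\sqrt{\frac{p+q}n},\qquad\Big\|\frac1n\sum_ie_iX_i\Big\|\le C\sqrt{\frac Jn}. \tag{9}$$

By (7), the objective in (2) is coercive on the closed set of matrices of rank at most $R$, so a minimizer exists. The error $H=\hat B(w)-B$ has rank at most $2R$ and satisfies
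$$\frac1n\sum_iw_i\langle H,T_i\rangle^2\le2\Big\langle H,\frac1n\sum_iw_i(\gamma'X_i+e_i)T_i\Big\rangle.$$
Using (7), (9) and $\|H\|_*\le\sqrt{2R}\|H\|_F$, we obtain
$$\|\hat B(w)-B\|_F\le C\|\operatorname{mat}\{M(w)\gamma\}\|+C\sqrt{\frac{p+q}n}. \tag{10}$$
Note that $\|\operatorname{mat}\{M(w)\gamma\}\|\le\|M(w)\|_\vee$.

**Part (i).** The weights $w^*$ are feasible. The result follows from (1), (6) and (10).

**Part (ii).** The constant bound follows from (8) and (10). It suffices when $n<\sqrt K$, because $\sqrt K\le(p+q)\sqrt J$. Assume now that $n\ge\sqrt K$. Write
$$M(w^*)M(w^*)'=\frac1{n^2}\sum_{i,j}w_i^*w_j^*(X_i'X_j)t_it_j'=\Delta_0+\Delta_1,$$
where $\Delta_0$ collects the terms with $i=j$. For $\Omega\in\mathcal C_{\rm ppt}$, both $\Omega$ and $\Omega^\Gamma$ have nuclear norm one. Also $\langle\Omega,\Delta_1\rangle=\langle\Omega^\Gamma,\Delta_1^\Gamma\rangle$. Therefore
$$\operatorname{WEIM}_{\rm ppt}(w^*)\le\|\Delta_0\|+\|\Delta_1^\Gamma\|. \tag{11}$$

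Sub-Gaussian tails give $\max_i\|X_i\|^2\le CJ\log n$, and (F2) gives $\|\sum_it_it_i'\|\le C(n+r)$. Hence
$$\|\Delta_0\|\le C\Big(\frac Jn+\frac K{n^2}\Big)\log n\le C\,\frac{J+\sqrt K}{n}\log n. \tag{12}$$

For $\Delta_1$, let the random set $I$ contain each index independently with probability $1/2$. Then
$$\Delta_1=\frac4{n^2}\,\mathbb E_I\sum_{i\in I}w_i^*t_i\operatorname{vec}(F_i)',\qquad F_i=\sum_{j\notin I}w_j^*(X_i'X_j)T_j.$$
Fix $I$ and condition on the units outside it. The matrices $\Phi_i=w_i^*\{t_i\operatorname{vec}(F_i)'\}^\Gamma$, $i\in I$, are then independent. They are centered because each is linear in $w_i^*t_iX_i'$.

The $((a,b),(c,h))$ entry of $\Phi_i$ is $w_i^*(T_i)_{ah}(F_i)_{cb}$. Thus $\Phi_i$ equals $w_i^*T_i\otimes F_i'$ up to a permutation of columns, and
$$\|\Phi_i\|\le L\|T_i\|\|F_i\|.$$
Given unit $i$ alone, Bernstein's inequality and (F1) give $\mathbb E(\|F_i\|^2\mid T_i,X_i)\le Cn(p+q)\|X_i\|^2$. Also $\mathbb E\|T_i\|^4\le C(p+q)^2$ and $\mathbb E\|X_i\|^4\le CJ^2$. It follows that $\mathbb E\|\Phi_i\|^2\le Cn(p+q)^2J$.

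Apply (F3) conditionally, and then Jensen's inequality. This yields
$$\mathbb E\|\Delta_1^\Gamma\|\le C\,\frac{(p+q)\sqrt{J\log(2r)}}{n}.$$
Since $r\le n^2$, Markov's inequality, (11) and (12) give
$$\operatorname{WEIM}_{\rm ppt}(w^*)\le C\{(p+q)\sqrt J+J\}\frac{\log n}{n}.$$
The same bound holds for $\hat w^{\rm ppt}$ by its definition. Now use (1) and (10).

**Part (iii).** Let $\|\Theta\|_F=1$. Assumption 3 gives
$$\mathbb E_\otimes(t'\Theta X)^2\ge L^{-2},\qquad\mathbb E_\otimes(t'\Theta X)^4\le C\,\mathbb E\|\Theta X\|^4\le C.$$
Hölder's inequality and Assumption 2 then give $\mathbb E|t'\Theta X|\ge c$. By symmetrization and contraction,
$$\mathbb E\sup_{\|\Theta\|_F=1}\Big|\frac1n\sum_i|t_i'\Theta X_i|-\mathbb E|t'\Theta X|\Big|\le C\sqrt{K/n}.$$

The compact convex set $\{M(h):h\in\mathbb R^n,\ \|h\|_\infty\le1/(2L)\}$ has support function $(2Ln)^{-1}\sum_i|t_i'\Theta X_i|$. For $n\ge CK$, it therefore contains a Frobenius ball about zero whose radius depends only on $L$. Since $\mathbb E\|M(w^*)\|_F^2\le CK/n$, this ball contains $-M(w^*)$ when $n/K$ is large enough. Thus some feasible $w^*+h$ has zero imbalance. Hence $\operatorname{WEIM}_{\rm ppt}(\hat w^{\rm ppt})\le1/n$, and (1) and (10) finish the proof.

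**Part (iv).** For the first stage we follow Negahban and Wainwright (2011). Apply (7) and (9) to the first half of the sample with unit weights. Choose $C_0\ge1$ so that both quantities in (9) are at most $\tau/2$.

Let $(H,h)$ be the error of the solution of (3). Let $H_2$ be the projection of $H$ onto the orthogonal complements of the row and column spaces of $B$, and put $H_1=H-H_2$. Then $\|H_1\|_*\le\sqrt{2R}\|H\|_F$ and $\|B+H_2\|_*=\|B\|_*+\|H_2\|_*$. Comparing objectives and using $1/n\le\tau^2$,
$$0\le\frac1{n_1}\sum_{i\le n_1}(\langle H,T_i\rangle+h'X_i)^2\le\tau\big(3\|H_1\|_*-\|H_2\|_*+\|h\|+\tau\big).$$
Put $x=\|H\|_F+\|h\|$. If $x>3\tau$, this display gives $\|H\|_*\le(4\sqrt2+1/3)\sqrt R\,x\le6\sqrt R\,x$. Then (7) applies and gives $cx^2\le C\tau x$. In either case $\|\hat\gamma-\gamma\|\le C\tau$.

Now condition on the first half, and let $M$ refer to the second half. By (6), (8) and the definition of $\hat w^{\rm out}$,
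$$\|\operatorname{mat}\{M(\hat w^{\rm out})\gamma\}\|\le\|M(w^*)\|_\vee\|\hat\gamma\|+\frac Cn+C\|\hat\gamma-\gamma\|\le C\sqrt{D/n}.$$
The weights do not use the outcomes of the second half, so (10) applies to that half. $\square$

### A.2. Proof of Theorem 2

Let $\mathcal O$ be the event $\|\mathbf X\|^2\le9n$ in a given run. Since $J\le n$, Gaussian concentration gives $\mathbb P(\mathcal O^c)\le e^{-n/2}$. We may assume that $k=\lceil\log n\rceil\ge2$.

**Lemma 1.** Fix $A\in\mathbb R^{r\times J}$ and $Q\in\mathbb R^{K\times K}$ with $\|Q\|_F=1$. In one run of Step 2,
$$\mathbb E\Big[\mathbf 1_{\mathcal O}\max_{i\ne j}|m_i'Qm_j|\Big]\le Ck^3\Big(1+\|A\|^2+\frac{\sqrt K}n\Big).$$

*Proof.* We have $m_i=\operatorname{vec}\{A(X_iX_i'-I)+g_iX_i'\}$. For fixed $i\ne j$, expand
$$f:=m_i'Qm_j=f_0+f_1'g_i+f_2'g_j+g_i'Fg_j.$$
The entries of $f_0,f_1,f_2,F$ are polynomials in $(X_i,X_j)$ of degrees at most $4,3,3,2$, respectively. Since
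$$F_{ab}=\sum_{l,l'}Q_{(a,l),(b,l')}X_{il}X_{jl'},$$
we have $\mathbb E\|F\|_F^2=1$. Put $\Pi=f_0^2+\|f_1\|^2+\|f_2\|^2+\|F\|_F^2$.

To bound $\mathbb E\Pi$, replace $g_i,g_j$ for a moment by independent standard Gaussian vectors. Then $\Pi=\mathbb E(f^2\mid X_i,X_j)$, and $m_i,m_j$ are independent and centered. For every $E\in\mathbb R^{r\times J}$,
$$\operatorname{Var}\{\operatorname{vec}(E)'m_i\}=\operatorname{Var}(X_i'E'AX_i)+\|E\|_F^2\le(1+2\|A\|^2)\|E\|_F^2.$$
Thus the covariance matrix $\Sigma_m$ of $m_i$ has norm at most $1+2\|A\|^2$. It follows that
$$\mathbb E\Pi=\operatorname{tr}(Q'\Sigma_mQ\Sigma_m)\le(1+2\|A\|^2)^2.$$

Return to the actual $g_i,g_j$. Given $\mathbf X$ in $\mathcal O$, their covariance blocks are $c_{ii}I$, $c_{jj}I$ and $c_{ij}I$. All three scalars have absolute value at most one, and $c_{ij}=-X_i'X_j/(9n)$. The Gaussian fourth moment formula gives
$$\mathbb E\{(g_i'Fg_j)^2\mid\mathbf X\}=c_{ij}^2(\operatorname{tr}F)^2+c_{ii}c_{jj}\|F\|_F^2+c_{ij}^2\operatorname{tr}(F^2)\le(2+rc_{ij}^2)\|F\|_F^2.$$
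Hence, on $\mathcal O$,
$$\mathbb E(f^2\mid\mathbf X)\le\Psi:=8\Pi+4rc_{ij}^2\|F\|_F^2.$$
We have $r\,\mathbb Ec_{ij}^2=K/(81n^2)$. Cauchy–Schwarz and (F4) therefore give
$$\mathbb E\Psi\le C\{(1+\|A\|^2)^2+K/n^2\}.$$

The function $\Psi$ is a sum of squares of polynomials of degree at most four in $(X_i,X_j)$. The triangle inequality and (F4) give $\|\Psi\|_{L^{k/2}}\le k^4\,\mathbb E\Psi$. Applying (F4) conditionally on $\mathbf X$, and then dropping the indicator,
$$\|\mathbf 1_{\mathcal O}f\|_{L^k}\le k\|\Psi^{1/2}\|_{L^k}\le k^3(\mathbb E\Psi)^{1/2}.$$
Taking the maximum over fewer than $n^2$ pairs costs a factor $n^{2/k}\le e^2$. $\square$

**The law of one run.** Let the input be $\sqrt{18kn}\,\rho S+G$, with $\rho=0$ under the null. Step 1 produces $2k$ independent matrices, each distributed as $\rho S+G/(3\sqrt n)$. In particular, the $k$ statistics $U$ are independent and identically distributed.

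Condition on $\mathbf X$ in $\mathcal O$, and average over $A$. The matrix with rows $(t_i-\rho SX_i)'$ has independent centered Gaussian columns with covariance
$$\frac{\mathbf X\mathbf X'}{9n}+I-\frac{\mathbf X\mathbf X'}{9n}=I.$$
Thus, on $\mathcal O$, the sample in a single run has exactly the law of a sample from $P_{\rho S}$ restricted to $\mathcal O$.

**The simulation error.** Put $\bar V=\mathbb E(V\mid A)$. We have $\|V\|_F\le\Lambda^2\mathbf 1_{\mathcal O}\max_i\|m_i\|^2$ and $\mathbb E\mathbf 1_{\mathcal O}\|m_i\|^4\le CK^2$. Hence $\mathbb E\|V\|_F^2\le C\Lambda^4nK^2$. The $n^5K^2$ runs are independent given $A$, so
$$\mathbb E\|\hat V-\bar V\|_F\le C\Lambda^2/n^2. \tag{13}$$

**Part (i).** Whatever the rule does,
$$|\langle V,Q\rangle|\le\Lambda^2\mathbf 1_{\mathcal O}\max_{i\ne j}|m_i'Qm_j|.$$
Given $A$ with $\bar V\ne0$, the matrix $Q=\bar V/\|\bar V\|_F$ is fixed. Lemma 1 therefore yields
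$$\|\bar V\|_F=\mathbb E(\langle V,Q\rangle\mid A)\le C\Lambda^2k^3(1+\|A\|^2+\sqrt K/n).$$
Under the null, $\mathbb E\|A\|^2\le C(r+J)/n$. Also $\sqrt K\le r+J\le r+n$. With (13), this gives
$$\mathbb E\|\hat V\|_F\le C\Lambda^2k^3(1+r/n).$$
The matrix $\hat V$ is symmetric and independent of $\tilde A$, so $\mathbb E(U^2\mid\hat V)=2\|\hat V\|_F^2$. Hence $\mathbb E|U|\le\sqrt2\,\mathbb E\|\hat V\|_F$. By Markov's inequality and a union bound over the $k$ pairs, the rejection probability is at most $Ck^4n^{-\kappa/2}$.

**Part (ii).** All $o(1)$ terms below depend only on $n,\kappa,\eta$. Let $\mathcal E$ be the intersection of $\mathcal O$, the event in (5), and the event $|\langle A,S\rangle-\rho|\le\eta\rho/2$. By (4), $n\rho^2\ge n^\kappa$. Therefore $\mathbb P(\mathcal E)\ge\eta-o(1)$.

Write $\sigma=\operatorname{vec}(S)$. Since $\sum_iw_i=n$, on $\mathcal O$ we have
$$\sigma'V\sigma=\mathbf 1\{\operatorname{ESS}(w)\ge s\}\Big[\langle M(w)-A,S\rangle^2-\frac1{n^2}\sum_iw_i^2(\sigma'm_i)^2\Big].$$
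Consequently,
$$\sigma'V\sigma\ge\frac{\eta^2\rho^2}4\mathbf 1_{\mathcal E}-\frac{\mathbf 1_{\mathcal O}}s\max_i(\sigma'm_i)^2. \tag{14}$$
Under $P_{\rho S}$, the variable $t'SX$ is a Gaussian polynomial of degree two with bounded second moment. The variable $\langle A,S\rangle$ also has bounded second moment. By (F4) and (4), the subtracted term in (14) has expectation at most $Ck^2/s=o(\rho^2)$.

The conditional probability $\mathbb P(\mathcal E\mid A)$ is at least $\eta/2$ with probability at least $\eta/2-o(1)$. Moreover, (4) gives $\Lambda^2\le n\rho^2$, so the bound in (13) is $o(\rho^2)$. Take conditional expectations in (14), and apply Markov's inequality to the two error terms. This gives
$$\mathbb P(\sigma'\hat V\sigma\ge\eta^3\rho^2/9)\ge\eta/2-o(1).$$
On this event, (4) implies
$$\mathbb E(U\mid\hat V)=9n\rho^2\,\sigma'\hat V\sigma\ge\eta^3n\rho^4\ge\eta^3n^{\kappa/2}b.$$
Given $\hat V$, the statistic $U$ is a Gaussian polynomial of degree two, and its $L^2$ norm is at least its mean. On the same event, (F5) gives $\mathbb P(|U|\le b\mid\hat V)=o(1)$.

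For large $n$, each pair therefore leads to rejection with probability at least $\eta/3$. The algorithm fails to reject with probability at most $(1-\eta/3)^k$, which tends to zero. $\square$

### A.3. Proof of Theorem 3

Put $\beta=\min(\alpha,3/2)$. Since $1<\alpha<3$, we have $2\beta>\max(\alpha,2)$. Decreasing $\varepsilon$ strengthens the claim, so we may assume
$$2\varepsilon<2\beta-\max(\alpha,2).$$
Set
$$\rho_0^2=d^{\beta-\alpha-\varepsilon/2},\qquad\kappa=\varepsilon/24,\qquad s=n^{2\kappa}/\rho_0^2,\qquad\Lambda=1.$$
We consider the parameters
$$\rho\in[\rho_0/\log^2d,\ \rho_0],\qquad S=(u\otimes v)z',\qquad\|u\|=\|v\|=\|z\|=1. \tag{15}$$
They satisfy (4) for large $d$. Indeed, $s\rho^2\ge n^{2\kappa}/\log^4d$, while
$$n\rho^4=d^{2\beta-\alpha-\varepsilon+o(1)},\qquad1+r/n=d^{\max(\alpha,2)-\alpha+o(1)}.$$
All estimates below are uniform over (15).

Suppose the theorem fails. Then there are $\eta\in(0,1/2]$ and a subsequence of $d$ along which, for every $P\in\mathcal P$,
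$$\mathbb P\{\|\hat B(w)-B\|_F\le\rho_0d^{-\varepsilon/4}\}\ge2\eta. \tag{16}$$
We work along this subsequence.

**Step 1: the hard laws.** Draw $(T,X)$ from $P_{\rho S}$. Let every potential outcome equal $z'X+e$, where $e$ is an independent standard normal. Thus $B=0$ and $\gamma=z$.

Put $\xi=u'Tv$ and $\zeta=z'X$. Condition this law on $|\xi|,|\zeta|\le\log n$, an event of probability $1-o(1/n)$. Compare it with the standard Gaussian law of $(T,X)$ conditioned on the same event, under which $T$ and $X$ are independent. The density ratio is proportional to
$$\exp(\rho\xi\zeta-\rho^2\zeta^2/2).$$
It is uniformly $1+o(1)$, because $\rho\le d^{-\varepsilon/4}$.

Hence $w^*=1+o(1)$, and both second moment matrices are $I+o(1)$ in operator norm. Every unit projection $x$ of $t$ or $X$ satisfies $\mathbb E\exp(x^2/4)\le\sqrt2+o(1)\le2$, so its sub-Gaussian norm is at most two. Symmetry gives $\mathbb ET=0$. The conditioned law therefore belongs to $\mathcal P$.

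Samples of size $n$ from the conditioned and unconditioned laws differ by $o(1)$ in total variation. So (16) holds for the unconditioned Gaussian law, with $2\eta-o(1)$ in place of $2\eta$. We use that law from now on.

**Step 2: a small error forces a small score.** Put $a_i=w_i/n$ and $Z=\sum_ia_iY_iT_i$. Since $0\le a_i\le1/d$ and $\sum_ia_i=1$, the vector $a$ is a convex combination of uniform distributions on subsets of size $d$.

For such a subset $I$ and unit vectors $u_1,v_1,y\in\mathbb R^d$, the sum $\sum_{i\in I}y_iu_1'T_iv_1$ is a centered normal with variance at most two. Apply (F1) and a union bound over at most $n^d$ subsets. With probability $1-o(1)$,
$$\sum_ia_i(u_1'T_iv_1)^2\le\nu:=C\log n$$
for all unit $u_1,v_1$ and all allowed $a$.

The estimator maximizes $2\langle Z,H\rangle-\sum_ia_i\langle H,T_i\rangle^2$ over matrices of rank at most $R$. Let $(u_1,v_1)$ be the top singular vectors of $Z$. The value at $H=\|Z\|u_1v_1'/\nu$ is at least $\|Z\|^2/\nu$. The value at $\hat B$ is at most $2\sqrt R\|Z\|\|\hat B\|_F$. Hence $\|Z\|\le2\nu\sqrt R\|\hat B\|_F$, and Step 1 gives
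$$\mathbb P(\|Z\|\le x_d)\ge2\eta-o(1),\qquad x_d:=C\rho_0d^{-\varepsilon/4}\log n. \tag{17}$$

**Step 3: a small score forces (5).** Condition on the design and the weights. The errors remain independent standard normals, because the rule is outcome-free. With probability $1-o(1)$, we have $\min_i\|T_i\|_F^2\ge r/2$. On this event, consider two cases.

- If $\operatorname{ESS}(w)<s$, the conditional variances of the entries of $Z$ have average at least $\|a\|^2/2>1/(2s)$. Apply (F5) to an entry of largest variance. The conditional probability that $\|Z\|\le x_d$ is at most $Cx_d\sqrt s=o(1)$.
- If $|\langle M(w),S\rangle|\ge\rho/2$, the normal variable $u'Zv$ has conditional mean $\langle M(w),S\rangle$. By (F5), the same conditional probability is at most $Cx_d/\rho=o(1)$.

With (17), this shows that
$$\mathbb P\{\operatorname{ESS}(w)\ge s,\ |\langle M(w),S\rangle|<\rho/2\}\ge2\eta-o(1).$$
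Thus (5) holds throughout (15) for large $d$. By Theorem 2, a single test distinguishes $G$ from all the alternatives $\sqrt{18kn}\,\rho S+G$ in (15), with errors tending to zero uniformly.

**Step 4: case (a).** The test runs in polynomial time. We convert a hypergraph into its input by the usual Gaussianization (Ma and Wu, 2015; Zhang and Xia, 2018).

Let $\theta=(\beta-\varepsilon/2)/3$, which lies in $(0,1/2)$. Take $3d$ vertices and clique size $3\lceil d^\theta\rceil$. Split the vertices into three fixed blocks of size $d$, and keep the triples with one vertex in each block.

Put $\mu=1/\log d$, and let $\phi_\mu$ be the $N(\mu,1)$ density. Independently replace each present triple by a draw from $\phi_\mu$, and each absent triple by a draw from the density proportional to $(2\phi_0-\phi_\mu)_+$. The latter is sampled by proposing from $\phi_0$ and accepting with probability $(1-\phi_\mu/(2\phi_0))_+$. Each attempt succeeds with probability at least $1/2$, and we allow $d$ attempts.

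The negative part of $2\phi_0-\phi_\mu$ is supported on $(\mu^{-1}\log2,\infty)$, so its mass is at most $\exp(-c\log^2d)$. A triple present with probability $1/2$ is therefore mapped to $N(0,1)$, up to total variation error $o(d^{-3})$.

Reshape the array as an $r\times J$ matrix. Up to total variation error $o(1)$, it is $G$ under the null. Under the alternative, given the clique, it is
$$\mu(\mathbf 1_{I_1}\otimes\mathbf 1_{I_2})\mathbf 1_{I_3}'+G,$$
where $I_1,I_2,I_3$ are the parts of the clique in the three blocks. With probability $1-o(1)$, each part has size $(1+o(1))d^\theta$. The signal then equals $\sqrt{18kn}\,\rho S$, with $S$ as in (15) and
$$\rho^2=\frac{\mu^2|I_1||I_2||I_3|}{18kn}\asymp\frac{\rho_0^2}{\log^3d}.$$
This $\rho$ lies in the range (15) for large $d$. The test thus detects the clique with errors tending to zero along the subsequence, contradicting Assumption 5.

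**Step 5: case (b).** Rotating every $t_i$ by $O$ maps a sample from $P_{\rho S}$ to a sample from $P_{\rho OS}$. By invariance, the joint law of the weights and the imbalance in the corresponding direction is unchanged. Hence (5) holds with $\rho=\rho_0$ for every $S=yz'$, where $y\in\mathbb R^r$ and $z\in\mathbb R^J$ are unit vectors.

Theorem 2 gives a test with uniformly vanishing errors against all alternatives $\lambda yz'+G$, where
$$\lambda^4=(18kn\rho_0^2)^2=d^{2\beta-\varepsilon+o(1)}=o(K).$$
No such test exists. Draw $y$ and $z$ uniformly from $\{\pm r^{-1/2}\}^r$ and $\{\pm J^{-1/2}\}^J$, and let $\tilde y,\tilde z$ be independent copies. The inner products $y'\tilde y$ and $z'\tilde z$ are independent and sub-Gaussian, with variance proxies $1/r$ and $1/J$. The chi-square divergence of the mixture from the null therefore satisfies
$$1+\chi^2=\mathbb E\exp\{\lambda^2(y'\tilde y)(z'\tilde z)\}\le\mathbb E\exp\Big\{\frac{\lambda^4(z'\tilde z)^2}{2r}\Big\}\le\Big(1-\frac{\lambda^4}K\Big)^{-1/2}\to1.$$
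The total variation distance tends to zero, which contradicts the existence of the test. $\square$
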